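\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{open}[theorem]{Open Problem}
\newcommand{\paradot}[1]{\par\vspace{1.3ex}\noindent{\bf\boldmath #1.}}
\newcommand{\qed}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tq}{\tilde q}
\newcommand{\TIME}{\mathrm{TIME}}
\newcommand{\cP}{\mathrm{P}}
\newcommand{\cE}{\mathrm{E}}

\begin{document}

\title{\bf A Short Proof that\\ Offline to Online Conversion is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Hutter's theorem that some offline estimators have
no fast online version with small regret, even if the online algorithm may
call the offline estimator as an oracle. The hard estimator is found by
walking down the binary tree, always to the lighter child. One weight
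accounts both for what the online algorithms predict and for what they ask
the oracle, and the analysis is one recurrence for this weight. The proof
covers all parameters of the original theorem and reduces a factor $2^n$ in
the offline running time to a polynomial in $n$. As a by-product,
polynomial-time conversion with polylogarithmic regret is impossible in
general.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\newpage
\section{Introduction}\label{sec:intro}

An \emph{offline} estimator supplies a distribution $q_s$ on strings of each
length $s$, with no relation required between different lengths. Sequential
prediction and arithmetic coding need an \emph{online} estimator $\tq$, which
is a single distribution on infinite sequences. A mixture of the $q_s$ is
online and has only logarithmic regret, but is very slow to evaluate. The main
theorem of Hutter \cite[Thm.~6]{Hut14} shows, without any complexity
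assumption, that speed and small regret cannot in general be had together.

The only proof we know of is the original one. It runs clocked programs on all
$2^n$ inputs of length $n$ and extracts a sparse set from each. It then removes
from the strings of length $s$ all extensions of these sets and all oracle
queries. A fast and good $\tq$ would leave no survivor, whereas counting shows
that there is one. A further algorithm finds the first survivor within the time
allowed.

\paradot{Proof idea}
We treat an oracle query as one more prediction, namely as a small bet on the
queried string. Adding these bets to a mixture of the online algorithms gives a
weight on strings. Moving to the lighter child halves this weight, up to the
few bets placed meanwhile. The walk therefore ends in a string that is too
light to have been either predicted or queried. No sparse sets, survivor sets,
exhaustive search or argument by contradiction are needed, and the target
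regret plays no role in the construction.

\paradot{Earlier work}
From \cite{Hut14} we keep the point masses $q_s$, the clocked programs, and the
observation that an online estimator can be defeated on a prefix. Answering
premature queries by 0 and avoiding them afterwards is also done there, and goes
back to Baker, Gill and Solovay \cite{BGS75}. Continuing a sequence with the
symbol a predictor does not expect is Putnam's diagonal argument \cite{Put63}.
Its use against mixtures of martingales is standard in algorithmic randomness
\cite{Sch71,Lut92,ATZ97}; see \cite[Sec.~4.2]{NST26} for a recent time-bounded
version. Without an oracle, padding such a diagonal sequence would suffice.
Avoiding a family of bad outcomes by greedily lowering their total weight is
the method of Erd\H{o}s and Selfridge \cite{ES73}. Our contribution is to put
predictions and queries into the same weight. Related limits on sequential
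models, under a complexity assumption, are proven in \cite{Lin21}.

\paradot{Contributions \& contents}
After fixing the setting (Section~\ref{sec:form}), we state Hutter's theorem
and sharper versions of its special cases (Section~\ref{sec:results}). The
proofs are self-contained (Section~\ref{sec:proofs}). They also settle the
strongest of the three questions in \cite[Open Problem~7]{Hut14}, but not the
other two (Section~\ref{sec:open}). Appendix~\ref{app:notation} lists the
notation.

\section{Problem Formulation}\label{sec:form}

Let $\B=\{0,1\}$. We write $|x|$ for the length of $x\in\B^*$, $\epsilon$ for
the empty string, $\log$ for the base-2 logarithm, and $\forall's$ for ``for
all sufficiently large $s$''.

\paradot{Estimators and regret}
An offline estimator is a sequence $(q_s)$ of probability mass functions
$q_s:\B^s\to[0,1]$. An online estimator is a function $\tq:\B^*\to[0,1]$ that
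is time-consistent:
\begin{equation}\label{TC}\tag{TC}
  \tq(\epsilon)=1 \quad\text{and}\quad \tq(y0)+\tq(y1)=\tq(y)
  \quad\text{for all } y\in\B^*.
\end{equation}
The symbol $\tq$ always denotes such a function. Its regret at length $s$ is
\[
  R_s \;\equiv\; R_s(\tq\|q_s) \;:=\; \max_{x\in\B^s:\;q_s(x)>0}\,\ln\frac{q_s(x)}{\tq(x)}.
\]

\paradot{Model of computation}
We use the conventions of \cite{Hut14}. A real-valued function is in
$\TIME(g(n))$ if some program, given an input of length $n$ and any rational
$\eps>0$, returns its value to accuracy $\eps$ in $O(g(n))$ steps. We put
$\cP:=\bigcup_k\TIME(n^k)$ and $\cE^c:=\TIME(2^{cn})$. A superscript $o$
indicates access to the oracle $o\equiv(q_s)$, which answers a query $x$ by
$q_{|x|}(x)$ in one step. We count steps on a random access machine (RAM), for
which the constant $m$ below is 1. For other machines, $m$ absorbs the extra
powers of $s$ they need.

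\paradot{Parameters}
The length function $s(n)$ and the time bound $g(n)$ are non-decreasing with
positive integer values, and
\[
  n(s) \;:=\; \max\{n: s(n)\le s\}.
\]
Our algorithm for $q_s$ starts by tabulating $n(s)$ and the values $s(j)$ and
$g(j)$ for $j\le n(s)$. We make the usual constructibility assumption that this
fits into the time bound being claimed. The assumption is implicit in
\cite{Hut14}, whose construction needs the same values, and it holds for all
concrete functions below.

\section{Lower Bounds for Fast $\tq$}\label{sec:results}

\paradot{The general bound}
The result to be proven is the following.

\begin{theorem}[{Hutter's lower bound \cite[Thm.~6]{Hut14}}]\label{thm:hutter}
Let $\gamma,\delta>0$, let $f$ be non-decreasing, and suppose that for all
large $n$
\begin{equation}\label{eq:hutter}
  g(n) \;<\; \tfrac12\, n^{-\delta}\,2^{s(n)-n}\big[n^{-\gamma}-2^{f(s(n))-n}\big].
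\end{equation}
Then
\begin{align*}
  &\exists\, o\equiv(q_s)\in\TIME\big(n(s)^{\gamma+\delta}\,2^{n(s)}\,g(n(s))\,s^m\big)\\
  &\forall\,\tq^o\in\TIME^o(g(n)):\quad R_s(\tq^o\|q_s)\ge f(s)\ln2\quad\forall's.
\end{align*}
\end{theorem}

The original statement also asks that $s(n)$ be injective, which we do not
need, and that $s(n)\ge n$ for large $n$, which follows from \eqref{eq:hutter}.

\paradot{Special cases}
Our construction does not incur the factor $2^{n(s)}$, so the special cases
drawn in \cite{Hut14} come out stronger.

\begin{theorem}[Poor fast online for faster offline]\label{thm:cases}
Let $r,c,\eps>0$, with $c<\eps<1$ in (ii). Then
\[
\begin{array}{rlll}
 (i)   & \exists o\in\TIME(s^{cr+m+\eps}) & \forall\tq^o\in\cE^{c,o}: & R_s\ge r\ln s\quad\forall's\\[1ex]
 (ii)  & \exists o\in\cE^{\eps}           & \forall\tq^o\in\cE^{c,o}: & R_s\ge(1-\eps)s\ln2\quad\forall's\\[1ex]
 (iii) & \exists o\in\TIME(s^{O(\log s)}) & \forall\tq^o\in\cP^o:     & R_s\ge s\ln2-O(\log^2s)\\[1ex]
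 (iv)  & \exists o\in\cP                  & \forall\tq^o\in\cP^o:     & R_s\ge\frac13\,2^{\sqrt{\log s}}\quad\forall's
\end{array}
\]
\end{theorem}

Part (i) implies \cite[Thm.~4]{Hut14}, where the exponent is
$\frac{c+1+\eps}{1-\eps}r+m$. Part (ii) implies \cite[Thm.~5]{Hut14}, where
$c=\eps/2$ and $o\in\cE^1$. By (iii), nearly maximal regret does not require an
exponential-time offline estimator. By (iv), there is a polynomial-time offline
estimator for which no polynomial-time online estimator has polylogarithmic
regret.

\section{Lower Bound Proofs}\label{sec:proofs}

Both theorems follow by substitution from a statement that does not mention
$f$, $\gamma$ or $\delta$.

\begin{theorem}[Fast online loses a whole prefix]\label{thm:main}
Suppose that for some $n_0\ge2$
\begin{equation}\label{eq:room}
  g(n)\log^2n \;\le\; \tfrac14\,2^{s(n)-n}\quad\text{for all } n\ge n_0.
\end{equation}
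Then
\begin{align*}
  &\exists\, o\equiv(q_s)\in\TIME\big(n(s)^{O(1)}\,g(n(s))\,s^m\big)\\
  &\forall\,\tq^o\in\TIME^o(g(n)):\quad R_s(\tq^o\|q_s)\ge n(s)\ln2-O(1),
\end{align*}
where the last constant depends on $\tq^o$.
\end{theorem}

\paradot{Proof of Theorem~\ref{thm:main}}
In stages $n=n_0,n_0+1,\dots$ we choose strings $y^n$ of length $s(n)>n$. The
estimator $q_s$ gives probability 1 to $y^{n(s)}$ padded with zeros to length
$s$ (to the all-zero string if $s<s(n_0)$).

Let $T_1,T_2,\dots$ list all oracle programs. Stage $n$ runs the first
$K:=\lfloor\log n\rfloor$ of them. A query $x$ shorter than $s(n)$ gets the
answer $q_{|x|}(x)$, which is already fixed. Any other query gets the answer 0.
Let $N(y)$ count the queries made so far, in all stages, that begin with $y$.

\paradot{The walk}
Stage $n$ starts at $y=\epsilon$ with masses $p_k(\epsilon):=1$ for $k\le K$,
and uses the weight
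\[
  W(y) \;:=\; \sum_{k=1}^K 2^{-k-1}p_k(y) \;+\; 2^{-s(n)}N(y).
\]
It repeats the following two steps $s(n)$ times, and $y^n$ is the final $y$.
\begin{description}
\item[Split.] If $|y|<n$, run each of $T_1,\dots,T_K$ for at most $Kg(n)$ steps
on input $y0$ with accuracy $4^{-n}$. Call this a \emph{round}. Let $a_k$ be
the output of $T_k$ (0 if there is none), clipped to $[0,1]$ and rounded down
to a multiple of $4^{-n}$. Put
\[
  p_k(y0):=\min\{a_k,p_k(y)\},\qquad p_k(y1):=p_k(y)-p_k(y0).
\]
If $|y|\ge n$, run nothing and put $p_k(y0):=p_k(y1):=0$.
\item[Move.] Replace $y$ by the lighter of $y0$ and $y1$ (by $y0$ in a tie).
\end{description}

\paradot{The weight halves}
Let $W_t$ be the weight of the current string just after $t$ moves of stage
$n$. A round of this or any earlier stage makes at most $K^2g(n)$ queries, so
by \eqref{eq:room} it contributes at most $\frac14 2^{-n}$ to $W$. The earlier
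stages had at most $1+\dots+(n-1)<2^n$ rounds, hence $W_0\le\frac12+\frac14$.
After every split we have $W(y0)+W(y1)\le W(y)$, whatever the programs do.
Therefore
\[
  W_t\le\tfrac12\big(W_{t-1}+\tfrac14 2^{-n}\big)\ \text{ for } t\le n,
  \qquad W_t\le\tfrac12 W_{t-1}\ \text{ for } t>n,
\]
and summing the geometric series gives
\begin{equation}\label{eq:light}
  W_n \;<\; \tfrac34 2^{-n}+\tfrac14 2^{-n} \;=\; 2^{-n}
  \qquad\text{and}\qquad W_{s(n)}\;<\;2^{-s(n)}.
\end{equation}

\paradot{Light strings were not queried}
By \eqref{eq:light}, $N(y^j)=0$ at the end of each stage $j$. Consider a query
$x$ of stage $n$ with $|x|\ge s(n)$. It was made before the end of stage
$j:=n(|x|)\ge n$, so it does not begin with $y^j$, and $q_{|x|}(x)=0$. Thus
every answer we gave agrees with the final oracle $o$.

\paradot{Light strings were not predicted}
Let $T_k$ with oracle $o$ compute $\tq^o$ in time $O(g(n))$. Take $s$, and with
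it $n:=n(s)$, so large that $K$ exceeds both $k$ and the constant in this time
bound. Then all runs of $T_k$ in stage $n$ finish, and
$|a_k-\tq^o(y0)|\le\eta:=2\cdot4^{-n}$. During the first $n$ moves we have
$p_k(y)\ge\tq^o(y)-|y|\eta$. Indeed, this holds at $\epsilon$, and by
\eqref{TC} it passes from $y$ to both children:
\begin{align*}
  p_k(y0)&=\min\{a_k,p_k(y)\}\;\ge\;\tq^o(y0)-(|y|+1)\eta,\\
  p_k(y1)&\ge p_k(y)-a_k\;\ge\;\tq^o(y1)-(|y|+1)\eta.
\end{align*}
Let $x$ be the string with $q_s(x)=1$. Its prefix $z$ of length $n$ is the
string reached after $n$ moves. By \eqref{TC} and \eqref{eq:light},
\[
  \tq^o(x)\;\le\;\tq^o(z)\;\le\;p_k(z)+n\eta\;\le\;2^{k+1}W_n+2^{-n}\;\le\;2^{k+2-n}.
\]
Hence $R_s\ge(n(s)-k-2)\ln2$ for all large $s$.

\paradot{Running time}
To evaluate $q_s$, carry out the stages up to $n=n(s)$ and compare the argument
with the padded $y^n$. This simulates at most $L:=n^2K^2g(n)$ steps, so there
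are at most $L$ queries. Only the first $s$ bits of a query matter, so it is
answered and stored in time $O(s)$. Each of the at most $ns$ moves reads one
more bit of the queries that begin with the current $y$. At most $n^2$ moves
involve non-zero masses, and these need $O(K)$ additions of $O(s)$-bit numbers.
The total is $n^{O(1)}g(n)s$ steps on a RAM.
\qed

\paradot{Proof of Theorem~\ref{thm:hutter}}
Condition \eqref{eq:hutter} gives $g(n)<n^{-\gamma-\delta}2^{s(n)-n}$, hence
\eqref{eq:room}. It also forces the bracket to be positive, which means
$f(s(n))<n-\gamma\log n$. For large $s$ and $n=n(s)$ we have $s<s(n+1)$, so
\[
  f(s)\;\le\;f(s(n+1))\;<\;n+1-\gamma\log(n+1).
\]
Thus $n(s)-f(s)\to\infty$, and Theorem~\ref{thm:main} gives the regret bound.
The time bound follows from $n^{O(1)}=O(2^n)$.
\qed

\paradot{Proof of Theorem~\ref{thm:cases}}
Each of the following choices satisfies \eqref{eq:room}, and we insert it into
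Theorem~\ref{thm:main}.

(i) Take rationals $a\ge c$ and $b>r$ with $ab<cr+\eps$. Let
$g(n)=2^{\lceil an\rceil}$ and $s(n)=2^{\lceil n/b\rceil}$. Then
$n(s)=b\log s-O(1)$ and $g(n(s))\le2s^{ab}$.

(ii,\,iii) Let $s(n)=n+\lceil\log(ng(n))\rceil$, so that
$s-\lceil\log(sg(s))\rceil\le n(s)\le s$. For (ii) take
$g(n)=2^{\lceil an\rceil}$ with rational $a\in(c,\eps)$. For (iii) take
$g(n)=2^{\lceil\log n\rceil^2}$, which outgrows every polynomial.

(iv) Let $s(n)=g(n)=2^{\lceil\log n\rceil^2}$. Then $g(n(s))\le s$ and
$n(s)=2^{\lfloor\sqrt{\log s}\rfloor}>\frac12 2^{\sqrt{\log s}}$. Finally,
$\frac12\ln2>\frac13$.
\qed

\paradot{Note on accuracy}
The walk asks for accuracy $4^{-n}$, as the model permits. If programs only had
to deliver \emph{relative} accuracy $\frac12$ in time $O(g(n))$, the same weight
would still prove Theorem~\ref{thm:hutter}, by spending its factor $2^n$. Replace
the first $n$ moves by one round for every $z\in\B^n$. Put $p_k(z):=a_k/2$, reset
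$p_k$ to 0 if these values sum to more than 1, and jump to the lightest $z$.
There have been fewer than $2^{n+1}$ rounds, so the weights on $\B^n$ sum to
less than 1 and \eqref{eq:light} holds again. The proof ends as before, now with
$\tq^o(z)\le4p_k(z)+\eta$ and running time $O(2^nK^2g(n)s)$.

\section{Open Problems}\label{sec:open}

Hutter asked whether polynomial-time conversion is always possible with regret
$O(\log^2s)$, with regret $\sqrt s$, or at least with regret $o(s)$.
Theorem~\ref{thm:cases}(iv) rules out the first. Our construction does not
decide the other two. To defeat all of $\cP$ it needs a superpolynomial $g$, and
then $g(n(s))$ is polynomial in $s$ only if $n(s)=s^{o(1)}$.

\begin{open}[{Sublinear regret in polynomial time \cite{Hut14}}]
Is there, for each $(q_s)\in\cP$, an online $\tq\in\cP$ with $R_s\le\sqrt s$ for
all large $s$, or at least with $R_s=o(s)$?
\end{open}

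The estimators built here are as artificial as the original ones. They say
nothing about the cost of converting estimators used in practice.

\appendix
\section{List of Notation}\label{app:notation}

\begin{tabular}{ll}
{\bf Symbol} & {\bf Meaning}\\[0.5ex]
$o\equiv(q_s)$ & offline estimator, also used as oracle\\
$\tq$, $\tq^o$ & online estimator without and with oracle access\\
$R_s$ & worst-case regret at length $s$\\
$g(n)$ & time bound for online estimators\\
$s(n)$, $n(s)$ & length reached in stage $n$, and the stage that defines $q_s$\\
$y^n$ & string chosen in stage $n$\\
$T_k$, $K$ & $k$th oracle program, and number of programs run in a stage\\
$p_k(y)$ & mass that $T_k$ sends to $y$ in the current stage\\
$N(y)$ & number of queries so far that begin with $y$\\
$W(y)$, $W_t$ & weight of $y$, and of the current string after $t$ moves\\
$m$ & machine constant, equal to 1 on a RAM
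\end{tabular}

\end{document}
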